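# ON EXACT SIMULATION OF THE BROWNIAN EXIT TIME FROM [−1, 1] WITHOUT THETA FUNCTION IDENTITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye (2009) showed that, with exact real arithmetic, the exit time of standard Brownian motion from $[-1,1]$ can be simulated exactly using on average fewer than $1.000702$ candidates and slightly more than two terms of a series. We give a shorter, self-contained proof of this result. Our generator examines one exponential candidate, never restarts, and computes fewer than $1.7$ terms on average. It needs only one series for the density, and neither Jacobi's identity nor monotonicity of the terms. A separate short argument recovers Devroye's own algorithm with its constants, and shows that it is valid for every positive threshold.

**Keywords and phrases.** Random variate generation. Brownian motion. Exit time. Acceptance-complement method. Alternating series method. Expected time analysis.

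**2020 Mathematics Subject Classifications:** Primary 65C10. Secondary 60J65, 65C05.

## The Jacobi law and its simulation

This note is about exact random variate generation for the positive random variable $J^*$ with Laplace transform

$$\mathbb E\left\{e^{-\lambda J^*}\right\}=\frac1{\cosh\sqrt{2\lambda}},\qquad \lambda\ge0 .$$

It is distributed as the time at which standard Brownian motion, started at zero, leaves $[-1,1]$. Biane, Pitman and Yor (2001) survey this law and its relatives. We work in the customary model: independent uniform $[0,1]$ variates are available, and arithmetic, comparisons and elementary functions of real numbers are exact and take unit time.

Throughout, $E,E',E_0,E_1,\ldots$ are independent standard exponentials, $N$ is standard normal, and $c=\pi^2/8$. We rely on two classical formulae. The first is Euler's product $\cosh z=\prod_{n\ge0}\left(1+4z^2/((2n+1)^2\pi^2)\right)$, which says that

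$$J^*\stackrel{\mathcal L}{=}\frac1c\sum_{n=0}^\infty\frac{E_n}{(2n+1)^2}.\tag{1}$$

The second is Lévy's formula: for $b>0$, the density and the Laplace transform of $b^2/N^2$ are

$$h_b(x)=\frac{b}{\sqrt{2\pi x^3}}\,e^{-b^2/(2x)},\qquad \int_0^\infty e^{-\lambda x}h_b(x)\,dx=e^{-b\sqrt{2\lambda}}.\tag{2}$$

Burq and Jones (2008) gave a rejection algorithm for $J^*$, in which an inequality between two functions was checked numerically. Devroye (2009) removed that gap. His main result is an exact generator that examines fewer than $1.000702$ candidates on average, and computes on average at most $1.000702\,\rho$ series terms, for an explicit $\rho\in(2,3)$.

His proof starts from two expansions of the density, due to Ciesielski and Taylor (1962), whose equality is a theta function identity obtained by Poisson summation. The terms of each expansion are shown to decrease on a half-line, and the two are joined at a threshold where the half-lines overlap. The resulting envelope has two pieces, one of which is sampled by a further rejection loop. Wald's identity then bounds the cost. The generators of Polson, Scott and Windle (2013) and Herrmann and Zucca (2020) also use both expansions. Windle, Polson and Scott (2014, section 4) use only one in the acceptance test, but their envelope comes from the second expansion in the case of $J^*$, and is conjectural for other convolution powers.

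We obtain an exact generator with **exactly one candidate, at most three uniform variates, and fewer than $1.7$ series terms on average**. The second expansion, the theta identity, the monotonicity of the terms, the two-piece envelope and both rejection loops disappear. The reason is that the first summand in (1) is already close to $J^*$ in law. It is so close that a rejected exponential candidate can be replaced by $1/4$ plus a fresh exponential, with no further test.

SOURCES OF THE METHOD. Replacing a rejected candidate by an untested one is the acceptance-complement method of Kronmal and Peterson (1981), recently applied to gamma and log-concave laws by Devroye (2026). Deciding a comparison from alternating bounds, and counting the terms used, follows Devroye (1981). Splitting off the leading summand, as in Lemma 1, is a standard way to study tails of weighted sums of gamma variables (Zolotarev, 1961; Hoeffding, 1964). Lemma 2 is the term-by-term inversion of Biane, Pitman and Yor (2001, section 3.2) with the remainder retained, and is a form of the reflection principle. Our contribution is the decomposition (4) below, and the observation that these elementary devices suffice.

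## A generator with one candidate

Let $g(x)=ce^{-cx}$, $x>0$, be the density of $E/c$.

LEMMA 1. *The random variable $J^*$ has a continuous density $f^*$ on $(0,\infty)$. The ratio $f^*/g$ is nondecreasing and less than $4/3$.*

PROOF. Write (1) as $(E_0+R)/c$, where $R=\sum_{n\ge1}E_n/(2n+1)^2$. Conditioning on $R$ gives the density

$$f^*(x)=g(x)\,\mathbb E\left\{e^R\,\mathbf 1_{[R<cx]}\right\}.$$

The expectation is nondecreasing in $x$, and is at most

$$\mathbb E\left\{e^R\right\}=\prod_{n=1}^\infty\left(1+\frac1{4n(n+1)}\right)\le e^{1/4}<\frac43 .$$

It is continuous in $x$ because $R$ has no atoms. $\square$

With $h_b$ as in (2), put

$$a_n=2h_{2n+1},\qquad A_n=\sum_{i=0}^n(-1)^ia_i .$$

LEMMA 2. *For every $x>0$, we have $A_n(x)\ge f^*(x)$ when $n$ is even, and $A_n(x)\le f^*(x)$ when $n$ is odd. Furthermore, $A_n(x)\to f^*(x)$.*

PROOF. Set $z=\sqrt{2\lambda}$. By (2), the Laplace transform of $A_n$ is the finite geometric sum

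$$2\sum_{i=0}^n(-1)^ie^{-(2i+1)z}=\frac1{\cosh z}+(-1)^n\,\frac{e^{-(2n+2)z}}{\cosh z}.$$

By uniqueness of Laplace transforms, $(-1)^n(A_n-f^*)$ agrees almost everywhere with the convolution of the densities $f^*$ and $h_{2n+2}$. Being continuous, it is therefore nonnegative everywhere. Finally, $f^*(x)$ lies between $A_{n-1}(x)$ and $A_n(x)$, which differ by $a_n(x)\to0$. $\square$

We now evaluate three elementary functions at one point:

$$a_0(1/4)=0.863\ldots,\qquad a_1(1/4)<10^{-6},\qquad g(1/4)=0.906\ldots .$$

Since $a_0-a_1\le f^*\le a_0$, the ratio $f^*/g$ lies strictly between $5/6$ and $1$ at $1/4$. Lemma 1 then gives

$$f^*\le g\ \text{ on }(0,1/4],\qquad \tfrac56\,g<f^*<\tfrac43\,g\ \text{ on }(1/4,\infty).\tag{3}$$

In particular,

$$0\le f^*-r\le g,\qquad\text{where } r(x)\stackrel{\rm def}{=}\tfrac13\,g(x)\,\mathbf 1_{[x>1/4]} .\tag{4}$$

Thus, the part $f^*-r$ of the density can be obtained by thinning one candidate from $g$. The remaining part $r$ is proportional to the density of $1/4+E'/c$. This is the whole algorithm, in which "return" also halts.

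```
Generate E, E' exponential and V uniform on [0,1], all independent
Set X ← E/c
If X > 1/4 and V ≤ 1/2, then return X            (optional shortcut)
Set Y ← r(X) + V g(X), S ← 0
For n = 0, 1, 2, ... :
    S ← S + (−1)^n a_n(X)
    if n is odd  and Y < S, then return X
    if n is even and Y > S, then return 1/4 + E'/c
```

If $E$ is generated as $-\log U$ with $U$ uniform, then $g(X)=cU$, so computing $Y$ takes only arithmetic. Let $T$ be the number of terms $a_n(X)$ that are computed.

THEOREM. *The algorithm halts with probability one, and its output is distributed as $J^*$. It uses one candidate and at most three uniform variates, and $\mathbb E\{T\}<1.7$. Without the shortcut, the same holds with $\mathbb E\{T\}<2.36$.*

PROOF. Define $Y=r(X)+Vg(X)$ whether or not the shortcut is taken. Almost surely $Y\ne f^*(X)$. By Lemma 2, the loop then stops, and it returns $X$ precisely when $Y<f^*(X)$. The shortcut agrees with this rule, because it applies only when $Y\le\frac56g(X)<f^*(X)$, by (3).

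By (4), for every Borel set $B\subseteq(0,\infty)$,

$$\mathbb P\{X\in B,\ Y<f^*(X)\}=\int_B(f^*-r).$$

With the remaining probability, which is $\int r$, the output is the independent variable $1/4+E'/c$, whose density is $r/\int r$. So the output has density $(f^*-r)+r=f^*$.

We turn to the cost. Let $n\ge1$ and $k=2n+1$. The term $a_{n+1}(X)$ is computed only if $Y$ lies between $A_{n-1}(X)$ and $A_n(X)$, an interval of length $a_n(X)$. Given $X$, the variable $Y$ is uniform on an interval of length $g(X)$. Hence this event has probability at most $\int\min(a_n,g)$. Split the integral at $s=2k/\pi$, and use (2) and the standard bound $\mathbb P\{|N|\ge u\}\le e^{-u^2/2}$, $u\ge0$:

$$\int_0^\infty\min(a_n,g)\le\int_0^sa_n+\int_s^\infty g=2\,\mathbb P\left\{|N|\ge k/\sqrt s\right\}+e^{-cs}\le3e^{-\pi k/4}.$$

Summing over $k=3,5,\ldots$, the terms $a_2,a_3,\ldots$ contribute at most

$$\frac{3e^{-3\pi/4}}{1-e^{-\pi/2}}<0.36$$

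to $\mathbb E\{T\}$. The terms $a_0$ and $a_1$ contribute at most twice the probability of entering the loop. With the shortcut, that probability is $1-\frac12e^{-c/4}<\frac23$, so $\mathbb E\{T\}<4/3+0.36<1.7$. Without it, $\mathbb E\{T\}<2.36$. $\square$

REMARK: THE SHORTCUT. This line is an ordinary squeeze step (see Devroye, 1986), included to bring the count below the earlier bound $1.000702\,\rho$. A squeeze would also benefit the earlier algorithm, and we make no claim about relative speed in floating point arithmetic.

## The two-series generator revisited

The proof of the theorem is complete, and does not use this section. Here we show that Lemma 2 also justifies the particular algorithm of Devroye (2009), again without Poisson summation or monotonicity of the terms. That algorithm uses, in addition to the $a_n$, the functions

$$b_n(x)=\frac{\pi(2n+1)}2\,e^{-(2n+1)^2cx}.$$

We need one more textbook integral: the density $1/(2\cosh(\pi y/2))$ on $\mathbb R$ has characteristic function $1/\cosh s$ (Feller, 1971, section XV.2). Its connection with $J^*$ by subordination is well known (Pitman and Yor, 2003). The reciprocal relation that we deduce from it is that of Ciesielski and Taylor (1962).

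LEMMA 3. *Lemma 2 remains true, for every $x>0$, when each $a_i$ is replaced by $b_i$.*

PROOF. For $N$ independent of $J^*$, the variable $N\sqrt{J^*}$ has characteristic function $\mathbb E\{e^{-s^2J^*/2}\}=1/\cosh s$. Writing its density in two ways, we get

$$\int_0^\infty\frac{f^*(u)}{\sqrt{2\pi u}}\,e^{-y^2/(2u)}\,du=\frac1{2\cosh(\pi y/2)},\qquad y>0 .$$

The substitutions $u=4/(\pi^2x)$ and $\lambda=cy^2$ turn this into

$$\int_0^\infty e^{-\lambda x}\left(\frac2{\pi x}\right)^{3/2}f^*\!\left(\frac4{\pi^2x}\right)dx=\frac1{\cosh\sqrt{2\lambda}} .$$

By uniqueness of Laplace transforms and continuity, $f^*$ is fixed by the map that sends $\varphi(x)$ to $(2/(\pi x))^{3/2}\varphi(4/(\pi^2x))$. This map is linear, preserves inequalities and pointwise limits, and sends $a_i$ to $b_i$. Apply it to Lemma 2. $\square$

Fix any threshold $t>0$. Let $d_n=a_n$ on $(0,t)$ and $d_n=b_n$ on $[t,\infty)$. With $k=2n+1$,

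$$m_n\stackrel{\rm def}{=}\int_0^\infty d_n=2\,\mathbb P\left\{|N|\ge k/\sqrt t\right\}+\frac4{\pi k}\,e^{-k^2ct}.\tag{5}$$

Devroye's algorithm draws a candidate $X$ with density $d_0/m_0$, choosing between the two pieces in proportion to the two summands of $m_0$. The right piece is $t+E/c$. The left piece is $t/(1+tE)^2$, conditioned on $tE^2\le2E'$. Indeed, the conditioned $E$ has density proportional to $e^{-u-tu^2/2}$, so $(1+tE)/\sqrt t$ is a standard normal conditioned to exceed $1/\sqrt t$. The algorithm then compares $Vd_0(X)$ with the partial sums of $\sum(-1)^nd_n(X)$, and starts again upon rejection.

By Lemmas 2 and 3, $f^*\le d_0$, and almost surely the comparison ends and accepts precisely when $Vd_0(X)<f^*(X)$. So this is a valid rejection algorithm for every $t>0$, whereas the original proof requires $(\log3)/\pi^2\le t\le4/\log3$.

The expected number of candidates is $m_0\ge1$. As in the proof of the theorem, for $n\ge1$ a candidate needs $d_{n+1}$ with probability at most $m_n/m_0$. Its expected number of terms is thus at most

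$$2+\sum_{n\ge1}\frac{m_n}{m_0}\le1+\sum_{n\ge0}m_n=\rho,$$

which is Devroye's constant. By Wald's identity, the expected total is at most $m_0\rho$. For his choice $t=0.64$, formula (5) gives $m_0=1.0007017\ldots<1.000702$ and $m_n\le4e^{-3k^2/4}$, so that $2<\rho<2.01$.

## References

P. Biane, J. Pitman, and M. Yor, "Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions," *Bulletin of the American Mathematical Society*, vol. 38, pp. 435–465, 2001.

Z. A. Burq and O. D. Jones, "Simulation of Brownian motion at first-passage times," *Mathematics and Computers in Simulation*, vol. 77, pp. 64–71, 2008.

Z. Ciesielski and S. J. Taylor, "First passage times and sojourn times for Brownian motion in space and the exact Hausdorff measure of the sample path," *Transactions of the American Mathematical Society*, vol. 103, pp. 434–450, 1962.

L. Devroye, "The series method in random variate generation and its application to the Kolmogorov-Smirnov distribution," *American Journal of Mathematical and Management Sciences*, vol. 1, pp. 359–379, 1981.

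L. Devroye, *Non-Uniform Random Variate Generation*, Springer-Verlag, New York, 1986.

L. Devroye, "On exact simulation algorithms for some distributions related to Jacobi theta functions," *Statistics and Probability Letters*, vol. 79, pp. 2251–2259, 2009.

L. Devroye, "The acceptance-complement method revisited," arXiv:2607.21275, 2026.

W. Feller, *An Introduction to Probability Theory and Its Applications, Volume II*, second edition, Wiley, New York, 1971.

S. Herrmann and C. Zucca, "Exact simulation of first exit times for one-dimensional diffusion processes," *ESAIM: Mathematical Modelling and Numerical Analysis*, vol. 54, pp. 811–844, 2020.

W. Hoeffding, "On a theorem of V. M. Zolotarev," *Theory of Probability and Its Applications*, vol. 9, pp. 89–91, 1964.

R. A. Kronmal and A. V. Peterson, "A variant of the acceptance-rejection method for computer generation of random variables," *Journal of the American Statistical Association*, vol. 76, pp. 446–451, 1981.

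J. Pitman and M. Yor, "Infinitely divisible laws associated with hyperbolic functions," *Canadian Journal of Mathematics*, vol. 55, pp. 292–330, 2003.

N. G. Polson, J. G. Scott, and J. Windle, "Bayesian inference for logistic models using Pólya-Gamma latent variables," *Journal of the American Statistical Association*, vol. 108, pp. 1339–1349, 2013.

J. Windle, N. G. Polson, and J. G. Scott, "Sampling Pólya-Gamma random variates: alternate and approximate techniques," arXiv:1405.0506, 2014.

V. M. Zolotarev, "Concerning a certain probability problem," *Theory of Probability and Its Applications*, vol. 6, pp. 201–204, 1961.
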